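\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\Large \bf Enough Damping Removes Spurious Stationary Controllers under Every Convex Semialgebraic Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the design of a structured static controller for a linear-quadratic problem with damping $\alpha$, where the input weight and the initial covariance are positive definite. Feng and Lavaei showed that large damping leaves no spurious local minimum if the controller is block-diagonal with square blocks and the input weight has the same pattern. We remove both restrictions. For every nonempty closed convex semialgebraic set of gains, and in particular for every sparsity pattern and for static output feedback, the sufficiently damped problem has exactly one stationary point. The cost also satisfies a saturated gradient dominance inequality on the whole feasible set. For subspace structures we determine exactly how far the definiteness assumptions can be relaxed without losing uniqueness. For convex structures containing zero we show that, above an explicit damping level, every spurious stationary point has cost at least of order $\alpha^3$, and that this exponent is sharp. For fully actuated systems whose structure is a subspace containing the weighted pseudo-inverse of the input matrix, we give an explicit threshold for uniqueness.
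\end{abstract}

\section{Introduction}

In optimal decentralized control (ODC), a quadratic cost is minimized over feedback gains of a prescribed structure. Without the structure, local search is well understood. The cost is gradient dominated in discrete time~\cite{Fazel} and, on sublevel sets, in continuous time~\cite{FP}. In continuous time a saturated form of the inequality holds globally~\cite{CJS,Sontag}. Gradient dominance on sublevel sets is also known for some finite-horizon distributed problems, including quadratically invariant ones~\cite{FZK}. General structures behave differently. The feasible set can have exponentially many components~\cite{FLexp}, and stabilization by static output feedback is NP-hard~\cite{ACNT,Lofberg}. Accordingly, the general guarantees for gradient methods give convergence only to a stationary point~\cite{FP,Duan}.

Feng and Lavaei~\cite{FL} proposed to simplify the problem by damping, which replaces the system matrix $A$ by $A-\alpha I$ and is equivalent to discounting the cost. Their main result~\cite[Theorems 3 and 4, Corollary 1]{FL} states that local and global minimizers coincide for all large $\alpha$. It assumes that the gain is block-diagonal with square blocks and that the input weight $R$ has the same pattern. These assumptions allow the first-order condition to be solved for the gain. They exclude most communication graphs, general output feedback, and all systems with fewer inputs than states. To our knowledge, the uniqueness result in the later work~\cite{FLjournal} is also for block-diagonal structures. For arbitrary patterns, convexity is known on bounded sets of gains, under large damping~\cite[Theorem 4]{FL} or under large input weight or measurement noise~\cite{Fattahi}. Such results do not rule out spurious minima of high gain.

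Does large damping remove spurious minima regardless of the pattern? This paper shows that it does. With $R$ and the initial covariance $D_0$ positive definite, except in item 2, we prove the following.
\begin{enumerate}
\item For every nonempty closed convex semialgebraic structure and all large $\alpha$, the global minimizer is the only stationary point, and a saturated gradient dominance inequality holds at every feasible gain (Theorem~\ref{thm:main}). After a normalization, the constants in the inequality are absolute.
\item For a subspace structure and $R,D_0\succeq0$, the uniqueness conclusion holds for all plants and state weights if and only if $\tr(K^\top RKD_0)$ is positive definite on the subspace (Theorem~\ref{thm:semidefinite}).
\item For every closed convex structure containing zero and all $\alpha$ above an explicit level, spurious stationary points have cost at least of order $\alpha^3$, while the optimal cost is $O(1/\alpha)$ (Theorem~\ref{thm:gap}).
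\item If $B$ has full row rank and the structure is a subspace containing $R^{-1}B^\top(BR^{-1}B^\top)^{-1}$, the threshold in item 1 is explicit (Theorem~\ref{thm:actuated}).
\end{enumerate}
The threshold in item 1 is not explicit in general, and we show that it cannot be bounded in terms of the plant and the weights alone. We also show that item 1 is false for some convex sets that are not semialgebraic.

The idea of combining monotonicity in $\alpha$ with the algebraic nature of the optimality conditions, and then using convexity near the origin, is due to~\cite{FL}. We do not use the comparison between local minimizers at different damping levels made in~\cite[Appendix B]{FL}, and we do not solve the first-order condition. We instead differentiate the cost along a semialgebraic curve of nearly stationary gains. Arguments along such curves are standard in the study of critical values at infinity~\cite{KOS,JK}. The saturated form of gradient dominance is taken from~\cite{CJS,Sontag}, where it is proved without structural constraints.

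Section~\ref{sec:formulation} sets up the problem and Section~\ref{sec:convexity} treats gains of moderate size. The main theorem is in Section~\ref{sec:asymptotic}, the explicit estimates are in Section~\ref{sec:explicit}, and Section~\ref{sec:examples} gives examples of sharpness. The longer computations are in the appendices.

\section{Problem Formulation}\label{sec:formulation}

Let $\dot x=Ax+Bu$ with $A\in\bR^{n\times n}$ and $B\in\bR^{n\times m}$, let $u=Kx$, and let $\bE[x(0)x(0)^\top]=D_0$. The matrices $Q,R,D_0$ are positive semidefinite. A gain $K$ is \emph{stabilizing} at damping $\alpha$ if all eigenvalues of
\[
M=A-\alpha I+BK
\]
have negative real part. Its cost is then
\[
J(K,\alpha)=\bE\int_0^\infty e^{-2\alpha t}\left(x^\top Qx+u^\top Ru\right)dt .
\]
A \emph{structure} is a nonempty closed convex set $\cS\subseteq\bR^{m\times n}$. The damped ODC problem is
\begin{equation}\label{eq:odc}
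\min_{K\in\cF_\alpha}J(K,\alpha),\qquad \cF_\alpha=\{K\in\cS: K\text{ is stabilizing at damping }\alpha\}.
\end{equation}
A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. All subspaces are semialgebraic structures, which covers sparsity patterns, output feedback $K=FC$, and gains shared between agents. So are nonempty polyhedra and nonempty solution sets of non-strict linear matrix inequalities.

We write $\|\cdot\|$ for the spectral norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The symbol $\nabla$ always refers to $K$. For $K\in\cF_\alpha$ define
\begin{align*}
\mathcal N(K)&=\{N:\langle N,K'-K\rangle\le0\text{ for all }K'\in\cS\},\\
g(K,\alpha)&=\min\{|\nabla J(K,\alpha)+N|:N\in\mathcal N(K)\}.
\end{align*}
If $\cS$ is a subspace with orthogonal projection $\Pi$, then $g=|\Pi\nabla J|$. A feasible gain is \emph{stationary} if $g=0$. Every local minimizer is stationary. A stationary point is \emph{spurious} if it is not a global minimizer.

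For stabilizing $K$, let $P\succeq0$ and $L\succeq0$ solve
\begin{align}
M^\top P+PM+Q+K^\top RK&=0,\label{eq:P}\\
ML+LM^\top+D_0&=0.\label{eq:L}
\end{align}
With $E=RK+B^\top P$, the classical formulas~\cite{LA,RS} read
\begin{equation}\label{eq:grad}
J=\tr(D_0P)=\tr(QL)+\tr(K^\top RKL),\qquad \nabla J=2EL .
\end{equation}
Thus $J$ is a smooth rational function of $(K,\alpha)$ on the open set where $M$ is stable. Its definition gives the damping property of~\cite{FL} in the form
\begin{equation}\label{eq:damping}
\partial_\alpha J(K,\alpha)\le0 .
\end{equation}

Suppose that $R\succ0$ and $D_0\succ0$. Choose $b>0$ with $b\ge\|D_0^{-1/2}BR^{-1/2}\|$, and replace $(A,B,Q,R,D_0,K)$ by
\[
\big(D_0^{-1/2}AD_0^{1/2},\ b^{-1}D_0^{-1/2}BR^{-1/2},\ b^2D_0^{1/2}QD_0^{1/2},\ I,\ I,\ bR^{1/2}KD_0^{1/2}\big).
\]
This changes $M$ by a similarity and multiplies $J$ by $b^2$. The change of $K$ is linear and invertible. It therefore preserves stationary points and minimizers, and it maps subspaces, closed convex sets and semialgebraic sets to sets of the same kind. So every problem with $R,D_0\succ0$ is equivalent to one of the following form.

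\begin{definition}
The problem is \emph{normalized} if $R=I$, $D_0=I$ and $\|B\|\le1$. In that case we put
\[
a=\|A\|,\qquad \omega=\max\{a,\sqrt{\tr Q}\},\qquad \cB_\alpha=\{K:|K|\le\alpha/10\}.
\]
\end{definition}

\begin{definition}
A normalized problem is \emph{benign} at $\alpha>50\omega$ if it has a unique global minimizer $K^*(\alpha)$, with cost $J^*(\alpha)$, and every $K\in\cF_\alpha$ satisfies
\begin{equation}\label{eq:GD}
g(K,\alpha)^2\ \ge\ \min\left\{\frac{J(K,\alpha)-J^*(\alpha)}{\alpha},\ \frac1{2500}\right\}.
\end{equation}
\end{definition}

In a benign problem, $K^*(\alpha)$ is the only stationary point. As noted in~\cite{Sontag}, the right side of an inequality like \eqref{eq:GD} has to saturate. For example, the scalar cost $k^2/(2(\alpha-k))$ tends to infinity as $k\to-\infty$, while its derivative stays bounded.

\section{Convexity}\label{sec:convexity}

This section shows that the cost is large outside $\cB_\alpha$ and strongly convex inside it. Part (c) of the first lemma is a version of the compactness result of~\cite{Toivonen}. We include a proof because $Q$ may be singular.

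\begin{lemma}\label{lem:basic}
Let the problem be normalized and $\alpha>50\omega$.
\begin{enumerate}
\item[(a)] Every stabilizing $K$ satisfies $L\succeq I/(2(\alpha+a+|K|))$. If also $|K|\ge\alpha/10$, then
\begin{equation}\label{eq:growth}
J(K,\alpha)\ge|K|/23\ge\alpha/230 .
\end{equation}
\item[(b)] Every $K\in\cB_\alpha$ is stabilizing, with $\|e^{Mt}\|\le e^{-0.88\alpha t}$ for $t\ge0$ and
\[
\frac{I}{2.24\alpha}\preceq L\preceq\frac{I}{1.76\alpha},\qquad
\frac{|K|^2}{2.24\alpha}\le J(K,\alpha)\le\frac{\tr Q+|K|^2}{1.76\alpha}.
\]
\item[(c)] For every $c$, the set $\{K\in\cF_\alpha:J(K,\alpha)\le c\}$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $Lv=\lambda v$ for a unit vector $v$, then \eqref{eq:L} gives $2\lambda v^\top Mv=-1$. Hence $\lambda\ge1/(2\|M\|)$, and $\|M\|\le\alpha+a+|K|$. When $|K|\ge\alpha/10$ we have $\alpha+a+|K|\le11.2|K|$, so $J\ge\tr(KLK^\top)\ge|K|/22.4$.

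(b) Here $\|A+BK\|\le0.12\alpha$, which gives the bound on $e^{Mt}$. The other bounds follow from $L=\int_0^\infty e^{Mt}e^{M^\top t}dt$, part (a), and \eqref{eq:grad}.

(c) A sequence $K_i$ in the set is bounded by (a). The matrices $P_i\succeq0$ are bounded because $\tr P_i\le c$. Pass to a subsequence with limit $(K,P)$. Then $K\in\cS$, equation \eqref{eq:P} holds, and $M$ has no eigenvalue with positive real part. Suppose that $Mv=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda=0$. By \eqref{eq:P}, $v^*(Q+K^\top K)v=0$. Thus $Kv=0$ and $Av=(\alpha+\lambda)v$, which contradicts $\alpha>a$. So $M$ is stable and $J(K,\alpha)=\tr P\le c$.
\end{proof}

In~\cite[Theorem 4]{FL} the Hessian is shown to be eventually positive definite on any fixed ball. We need a ball whose radius is proportional to $\alpha$.

\begin{theorem}\label{thm:hessian}
Let the problem be normalized and $\alpha>50\omega$. For all $K\in\cB_\alpha$ and $\Delta\in\bR^{m\times n}$,
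\[
\frac{|\Delta|^2}{2\alpha}\le\nabla^2J(K,\alpha)[\Delta,\Delta]\le\frac{3|\Delta|^2}{2\alpha}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:hessian}.

\begin{corollary}\label{cor:local}
Let the problem be normalized and $\alpha>50\omega$. Suppose that some feasible gain has cost below $\alpha/230$. This holds whenever $0\in\cS$, and for any structure it holds for all large $\alpha$. Then there is a unique global minimizer, it lies in $\cB_\alpha$, and \eqref{eq:GD} holds on $\cS\cap\cB_\alpha$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:basic}(b), $J(0,\alpha)<\alpha/4400$, and $J(K,\alpha)\to0$ as $\alpha\to\infty$ for each fixed $K$. This gives the two sufficient conditions.

By \eqref{eq:growth}, a feasible gain of cost below $\alpha/230$ lies in the compact convex set $\cS\cap\cB_\alpha$. By Theorem~\ref{thm:hessian}, $J$ has a unique minimizer $K^*$ on that set. By \eqref{eq:growth} again, $K^*$ is the unique global minimizer. For $K\in\cS\cap\cB_\alpha$ and $N\in\mathcal N(K)$, strong convexity and $\langle N,K^*-K\rangle\le0$ give
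\[
J^*-J(K,\alpha)\ge\langle\nabla J(K,\alpha)+N,K^*-K\rangle+\frac{|K^*-K|^2}{4\alpha}\ge-\alpha|\nabla J(K,\alpha)+N|^2 .
\]
Choosing $N$ optimally yields $g^2\ge(J-J^*)/\alpha$.
\end{proof}

\section{Asymptotic Properties}\label{sec:asymptotic}

It remains to treat the gains outside $\cB_\alpha$. These may be arbitrarily large or arbitrarily close to instability. We use three standard facts~\cite[Chapters 2, 3, 6 and 7]{vdD}.
\begin{enumerate}
\item[(F1)] A set defined from semialgebraic sets by Boolean operations and quantifiers over real variables is semialgebraic. A semialgebraic subset of $\bR$ is a finite union of points and intervals.
\item[(F2)] If $Z\subseteq\bR\times\bR^d$ is semialgebraic, there is a semialgebraic map, defined on the projection of $Z$ to $\bR$, whose graph lies in $Z$.
\item[(F3)] A semialgebraic real function on a half-line $(\alpha_1,\infty)$ is $C^1$ and monotone on a smaller half-line, and its derivative is semialgebraic. In particular, a bounded such function has a limit at infinity.
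\end{enumerate}

The next lemma turns a lower bound on the cost into a lower bound on $g$. It requires neither normalization nor definiteness.

\begin{lemma}\label{lem:key}
Let $Q,R,D_0\succeq0$, let $\cS$ be a semialgebraic structure, and let $c,\delta>0$. Suppose that for all large $\alpha$,
\[
J(K,\alpha)\ge c|K|\quad\text{whenever }K\in\cF_\alpha\text{ and }|K|\ge\delta\alpha .
\]
Then for all large $\alpha$,
\[
g(K,\alpha)>c/2\quad\text{whenever }K\in\cF_\alpha\text{ and }|K|\ge\delta\alpha .
\]
\end{lemma}

\begin{proof}
Consider
\[
Z=\{(\alpha,K):\ \alpha>0,\ K\in\cF_\alpha,\ |K|\ge\delta\alpha,\ g(K,\alpha)\le c/2\}.
\]
Stability is a semialgebraic condition by the Routh--Hurwitz criterion, and $\nabla J$ is rational. The inequality $g\le c/2$ says that some $N$ satisfies $|\nabla J+N|^2\le c^2/4$ and $\langle N,K'-K\rangle\le0$ for all $K'\in\cS$. Hence $Z$ is semialgebraic by (F1).

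Suppose that the conclusion fails. Then the projection of $Z$ to the $\alpha$-axis is unbounded, so it contains a half-line. By (F2) and (F3), there is a semialgebraic $C^1$ curve $K(\alpha)$ with $(\alpha,K(\alpha))\in Z$ for all large $\alpha$. Write $V(\alpha)=dK/d\alpha$.

Since $|K(\alpha)|\ge\delta\alpha\to\infty$, the semialgebraic set $\{\alpha:V(\alpha)=0\}$ contains no half-line and is therefore bounded. Applying (F3) to each entry shows that $V/|V|$ converges to a matrix $U$ with $|U|=1$. Thus
\[
\langle U,V(\alpha)\rangle\ge\tfrac23|V(\alpha)|\quad\text{for all large }\alpha .
\]

Fix such an $\alpha$, and choose $N\in\mathcal N(K(\alpha))$ with $|\nabla J+N|\le c/2$. The curve lies in $\cS$, so $\beta\mapsto\langle N,K(\beta)\rangle$ has a maximum at $\beta=\alpha$. Hence $\langle N,V(\alpha)\rangle=0$. By \eqref{eq:damping},
\[
\frac{d}{d\alpha}J(K(\alpha),\alpha)=\langle\nabla J+N,V\rangle+\partial_\alpha J\le\frac c2|V|\le\frac{3c}4\langle U,V\rangle .
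\]
So $J(K(\alpha),\alpha)-\frac{3c}4\langle U,K(\alpha)\rangle$ is eventually nonincreasing. By the hypothesis, it is also eventually at least $\frac c4|K(\alpha)|$, which tends to infinity. This is a contradiction.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $A,B$ be arbitrary, let $Q\succeq0$ and $R,D_0\succ0$, and let $\cS$ be a nonempty closed convex semialgebraic set. There is an $\alpha_0$ such that, for every $\alpha>\alpha_0$, problem \eqref{eq:odc} has exactly one stationary point, which is its global minimizer. Moreover, after normalization:
\begin{enumerate}
\item[(a)] the problem is benign at every $\alpha>\alpha_0$;
\item[(b)] as $\alpha\to\infty$, $J^*(\alpha)=O(1/\alpha)$ and $K^*(\alpha)$ converges to the element of $\cS$ of least Frobenius norm;
\item[(c)] if $\cS$ is a subspace, then $K^*(\alpha)=-\frac1{2\alpha}\Pi(B^\top Q)+O(\alpha^{-2})$.
\end{enumerate}
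\end{theorem}

\begin{proof}
Normalize the problem. By \eqref{eq:growth}, Lemma~\ref{lem:key} applies with $c=1/23$ and $\delta=1/10$. For all large $\alpha$ it gives $g>1/46>1/50$ on $\cF_\alpha\setminus\cB_\alpha$. Corollary~\ref{cor:local} gives a unique global minimizer and inequality \eqref{eq:GD} on the rest of $\cF_\alpha$. This proves (a), and with it the uniqueness of the stationary point. Parts (b) and (c) are proved in Appendix~\ref{app:limit}.
\end{proof}

For block-diagonal $\cS$ and $R$, Theorem~\ref{thm:main} contains Theorem 3 and Corollary 1 of~\cite{FL}. Even in that case it says more, since it excludes saddle points and gives a rate for local search from every feasible initial gain.

\begin{corollary}\label{cor:flow}
Let $\cS$ be a subspace and let the normalized problem be benign at $\alpha$. From every $K(0)\in\cF_\alpha$, the flow $\dot K=-\Pi\nabla J(K,\alpha)$ exists for all $t\ge0$ and converges to $K^*(\alpha)$. The gap $h(t)=J(K(t),\alpha)-J^*(\alpha)$ satisfies
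\[
h(t)\le h(0)\exp\left(-\frac{t}{\max\{\alpha,\,2500\,h(0)\}}\right).
\]
\end{corollary}

\begin{proof}
We have $\dot h=-g^2\le0$, so by Lemma~\ref{lem:basic}(c) the trajectory stays in a compact subset of $\cF_\alpha$. Inequality \eqref{eq:GD} and $h\le h(0)$ give $\dot h\le-h/\max\{\alpha,2500h(0)\}$. Every limit point of the trajectory is therefore the unique global minimizer.
\end{proof}

For subspaces, the assumptions $R\succ0$ and $D_0\succ0$ can be replaced by a necessary and sufficient condition.

\begin{theorem}\label{thm:semidefinite}
Let $\cS$ be a subspace and $R,D_0\succeq0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\tr(K^\top RKD_0)>0$ for every nonzero $K\in\cS$.
\item[(ii)] For every $A$, $B$ and $Q\succeq0$ there is an $\alpha_0$ such that, for all $\alpha>\alpha_0$, problem \eqref{eq:odc} has exactly one stationary point, which is its global minimizer.
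\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:semidefinite}. For example, with diagonal gains and $R\succ0$, condition (i) holds for a single deterministic initial state with no zero entry.

\section{Explicit Thresholds}\label{sec:explicit}

Lemma~\ref{lem:key} gives no value for $\alpha_0$. The two theorems of this section use a different argument, based on the derivative of $J$ along the ray through $K$. Both are proved in Appendix~\ref{app:explicit}. The first is uniform in the structure and does not require it to be semialgebraic.

\begin{theorem}\label{thm:gap}
Let the problem be normalized, let $\cS$ be a closed convex set containing $0$, and let $\alpha>50\omega$. There is a unique global minimizer, and $J^*(\alpha)\le\tr Q/(1.76\alpha)$. Inequality \eqref{eq:GD} holds at every $K\in\cF_\alpha$ with $a^2J(K,\alpha)\le\alpha^3/3$. In particular, every spurious stationary point satisfies
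\[
a^2J(K,\alpha)>\alpha^3/3 .
\]
\end{theorem}

If the structure allows the controller itself to add damping, the restriction on the cost can be dropped.

\begin{theorem}\label{thm:actuated}
Let the problem be normalized and let $B$ have full row rank. Let $\cS$ be a subspace containing $B^+=B^\top(BB^\top)^{-1}$. Then the problem is benign at every
\[
\alpha>\max\{50\omega,\ 2a|B^+|\}.
\]
\end{theorem}

Before normalization, the hypothesis reads $R^{-1}B^\top(BR^{-1}B^\top)^{-1}\in\cS$. For square $B$ this is $B^{-1}\in\cS$, whatever $R$ is. The theorem therefore covers fully actuated agents that each see their own state and communicate over an arbitrary graph. When $B=R=D_0=I$, the threshold
\[
\max\{50\|A\|,\ 50\sqrt{\tr Q},\ 2\sqrt n\,\|A\|\}
\]
is valid for all sparsity patterns with a free diagonal. We have not optimized the numerical constants.

\section{Examples}\label{sec:examples}

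The first two examples use the data
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=Q=R=D_0=I,\qquad K(p,r)=\begin{bmatrix}-r&0\\p&-r\end{bmatrix},
\]
with $\alpha>50\omega=50\sqrt2$. For $p\ge0$, the eigenvalues of $A+K(p,r)$ are $-r\pm\sqrt p$. So the gain is stabilizing exactly when $\sqrt p-r<\alpha$. By Lemma~\ref{lem:basic}(c), $J$ attains its minimum on every nonempty subset of $\cF_\alpha$ that is both relatively open and relatively closed. Such a minimum is a local minimizer of \eqref{eq:odc}.

\subsection{The cubic bound is sharp}

Given $\alpha$, let $\cS$ be the line $\{K(p,p/(8\alpha)):p\in\bR\}$. The gain with $p=16\alpha^2$ is not stabilizing, while the gain $K_1$ with $p=64\alpha^2$ is. Hence there is a local minimizer with $p>16\alpha^2$ and cost at most $J(K_1,\alpha)$. It lies outside $\cB_\alpha$, so it is spurious by Corollary~\ref{cor:local}. At $K_1$ we have
\[
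M=\alpha TM_0T^{-1},\qquad T=\diag(1,\alpha),\qquad M_0=\begin{bmatrix}-9&1\\64&-9\end{bmatrix}.
\]
The matrix $M_0$ is stable, $\|T^{-1}\|=1$, and $|T|^2+|K_1T|^2=O(\alpha^4)$. Therefore
\[
J(K_1,\alpha)\le(|T|^2+|K_1T|^2)\int_0^\infty\|e^{\alpha M_0t}\|^2dt=O(\alpha^3).
\]
The exponent in Theorem~\ref{thm:gap} is thus optimal. The example also shows that $\alpha_0$ in Theorem~\ref{thm:main} must depend on $\cS$, and that the hypothesis $B^+\in\cS$ cannot be deleted from Theorem~\ref{thm:actuated}.

\subsection{Convexity alone is not enough}

Let $\psi$ be the piecewise linear function on $[1,\infty)$ that interpolates $\sqrt p$ at the points $p_j=16^j$, $j\ge0$. It is concave, so
\[
\cS=\{K(p,r):p\ge1,\ r\le\psi(p)\}
\]
is closed and convex. Each gain $K(p_j,4^j)$ is feasible. On the other hand, $\psi(4p_j)=1.6\cdot4^j$, so every gain in $\cS$ with $p=4p_j$ has $\sqrt p-r\ge0.4\cdot4^j$. Such gains are infeasible once $j$ is large.

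For all large $j$, the feasible gains with $4p_{j-1}<p<4p_j$ therefore form a nonempty, relatively open and closed subset of $\cF_\alpha$. Each of these sets contains a local minimizer, and the costs of these minimizers tend to infinity by \eqref{eq:growth}. This one structure has infinitely many spurious local minima at every $\alpha>50\sqrt2$. So the word ``semialgebraic'' cannot be removed from Theorem~\ref{thm:main}.

\subsection{A singular covariance}

When condition (i) of Theorem~\ref{thm:semidefinite} fails, a spurious minimum can persist for all large $\alpha$. Consider
\[
\dot x_1=0,\quad\dot x_2=x_1,\quad\dot x_3=x_2,\quad\dot x_4=u_1,\quad\dot x_5=u_2,
\]
with the one-dimensional structure $u_1=kx_3$, $u_2=kx_4$. Let $R=I$, $D_0=e_1e_1^\top$ and $x^\top Qx=4(x_5-x_1)^2+(x_3+x_4)^2$. The matrix $A+BK$ is nilpotent, so every $k$ is feasible for $\alpha>0$. The trajectory from $e_1$ is
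\[
x(t)=(1,\ t,\ t^2/2,\ kt^3/6,\ k^2t^4/24).
\]
Put $s=2\alpha$ and $k=sz$. Integration gives
\[
J=\frac4s+\frac6{s^5}+\frac1{s^3}\left[\Big(20+\frac{280}{s^2}\Big)z^4-\Big(2-\frac{20}{s^2}\Big)z^2+\frac{20}{s^2}z\right].
\]
The bracket vanishes at $z=0$ and tends to infinity with $z$. For all large $s$ it is negative at $z=1/\sqrt{20}$. It then has a local minimizer $z>0$, which is spurious because the value at $-z$ is strictly smaller.

\section{Conclusion}

With positive definite input weight and initial covariance, large damping leaves a single stationary controller under every closed convex semialgebraic constraint. For subspace constraints, the gradient flow reaches this controller from every feasible gain. The damping required depends on the structure in general, and it is explicit for the fully actuated class of Theorem~\ref{thm:actuated}. These results concern the damped problem. They give the continuation method of~\cite{FL} a unique starting point, but they do not assert that decreasing $\alpha$ from that point leads to the undamped global optimum.

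\appendix

\section{Bounds on the Hessian}\label{app:hessian}

We first recall the Hessian formula, which holds for all $Q,R,D_0\succeq0$; see~\cite{RS}. The derivatives $L'$ and $P'$ of $L$ and $P$ in the direction $\Delta$ satisfy
\begin{align}
ML'+L'M^\top+B\Delta L+L\Delta^\top B^\top&=0,\label{eq:Lprime}\\
M^\top P'+P'M+\Delta^\top E+E^\top\Delta&=0.\nonumber
\end{align}
Take the inner product of the first equation with $P'$ and of the second with $L'$. Subtracting gives $\tr(\Delta^\top B^\top P'L)=\tr(\Delta^\top EL')$. Differentiating $\langle\nabla J,\Delta\rangle=2\tr(\Delta^\top EL)$ therefore yields
\begin{equation}\label{eq:hess}
\nabla^2J[\Delta,\Delta]=2\tr(\Delta^\top R\Delta L)+4\tr(\Delta^\top EL').
\end{equation}

We also use a standard estimate. Suppose that $\|e^{Mt}\|\le e^{-\sigma t}$ for $t\ge0$, where $\sigma>0$. The solution of $MX+XM^\top+Y=0$ is $X=\int_0^\infty e^{Mt}Ye^{M^\top t}dt$, so
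\begin{equation}\label{eq:lyap}
\|X\|\le\frac{\|Y\|}{2\sigma},\qquad|X|\le\frac{|Y|}{2\sigma}.
\end{equation}
The same holds with $M^\top$ in place of $M$.

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
By Lemma~\ref{lem:basic}(b) we may take $\sigma=0.88\alpha$. Then
\[
\|P\|\le\frac{\omega^2+|K|^2}{2\sigma}\le\frac{0.0104\,\alpha}{1.76}<0.01\alpha,\qquad\|E\|\le\|K\|+\|P\|\le0.11\alpha .
\]
By \eqref{eq:Lprime} and \eqref{eq:lyap}, $|L'|\le|\Delta|\,\|L\|/\sigma\le|\Delta|/(2\sigma^2)$. So the second term of \eqref{eq:hess} has absolute value at most
\[
\frac{0.22\,\alpha}{\sigma^2}|\Delta|^2\le\frac{0.29}{\alpha}|\Delta|^2 .
\]
By Lemma~\ref{lem:basic}(b), the first term lies between $0.89|\Delta|^2/\alpha$ and $1.14|\Delta|^2/\alpha$. The sum lies between $0.60|\Delta|^2/\alpha$ and $1.43|\Delta|^2/\alpha$.
\end{proof}

\section{The limit of the optimal controller}\label{app:limit}

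\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $\bar K$ be the element of $\cS$ of least norm. For large $\alpha$, both $\bar K$ and $K^*$ lie in $\cB_\alpha$. Lemma~\ref{lem:basic}(b) gives
\[
J^*\le J(\bar K,\alpha)=O(1/\alpha),\qquad|K^*|^2\le2.24\,\alpha J^*=O(1).
\]
Uniformly on bounded sets of gains, \eqref{eq:lyap} gives $L=O(1/\alpha)$ and $P=O(1/\alpha)$. Equations \eqref{eq:P} and \eqref{eq:L} then give
\begin{equation}\label{eq:expand}
2\alpha L=I+O(1/\alpha),\qquad2\alpha P=Q+K^\top K+O(1/\alpha).
\end{equation}
Thus $2\alpha J=\tr Q+|K|^2+O(1/\alpha)$, and optimality implies $|K^*|^2\le|\bar K|^2+O(1/\alpha)$. Since $\cS$ is convex, $\langle\bar K,K^*-\bar K\rangle\ge0$. Hence
\[
|K^*-\bar K|^2\le|K^*|^2-|\bar K|^2\to0,
\]
which proves (b).

If $\cS$ is a subspace, stationarity reads $\Pi\big((K^*+B^\top P)\,2\alpha L\big)=0$. Since $K^*$ is bounded and $\Pi K^*=K^*$, this equation and \eqref{eq:expand} first give $K^*=O(1/\alpha)$. Using them once more gives $K^*=-\Pi(B^\top P)+O(\alpha^{-2})$ and $P=Q/(2\alpha)+O(\alpha^{-2})$, which proves (c).
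\end{proof}

\section{Semidefinite weights}\label{app:semidefinite}

\begin{proof}[Proof of Theorem~\ref{thm:semidefinite}]
If (i) fails, take $A=0$, $B=0$ and $Q=0$. Then $J=\tr(K^\top RKD_0)/(2\alpha)$ has a line of minimizers in $\cS$ for every $\alpha>0$, so (ii) fails.

Now assume (i), and choose $\nu>0$ with $|R^{1/2}KD_0^{1/2}|\ge\nu|K|$ for all $K\in\cS$. Below, $C$ denotes constants that depend only on $A,B,Q,R,D_0$.

\emph{Small gains.} Let $0<\delta\le1$ satisfy $\delta(\|A\|+\|B\|)\le1/2$. Let $\alpha\ge1/\delta$ and $|K|\le\delta\alpha$. Then
\[
\|A+BK\|\le\delta\alpha(\|A\|+\|B\|)\le\alpha/2,
\]
so $K$ is stabilizing and \eqref{eq:lyap} holds with $\sigma=\alpha/2$. It gives
\[
\|L\|\le C/\alpha,\qquad\|P\|\le C\delta^2\alpha,\qquad\|E\|\le C\delta\alpha,\qquad|L'|\le C|\Delta|/\alpha^2 .
\]
By \eqref{eq:L}, we also have $\|2\alpha L-D_0\|\le2\|A+BK\|\,\|L\|\le C\delta$. Substituting in \eqref{eq:hess},
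\[
\nabla^2J[\Delta,\Delta]\ge(\nu^2-C\delta)|\Delta|^2/\alpha\qquad\text{for all }\Delta\in\cS .
\]
Fix $\delta$ so small that $C\delta<\nu^2$. For $\alpha\ge1/\delta$, the cost is then strictly convex on the compact convex set $\mathcal C_\alpha=\{K\in\cS:|K|\le\delta\alpha\}$.

\emph{Large gains.} For $K\in\cF_\alpha$ and $t\ge0$,
\[
|R^{1/2}Ke^{Mt}D_0^{1/2}|\ge\nu|K|-C|K|\big(e^{t\|M\|}-1\big).
\]
So there is a $\theta>0$, independent of $K$ and $\alpha$, such that the left side is at least $\nu|K|/2$ whenever $t\|M\|\le\theta$. If $|K|\ge\delta\alpha\ge1$, then $\|M\|\le(\delta^{-1}+\|A\|+\|B\|)|K|$. Hence
\[
J(K,\alpha)\ge\int_0^{\theta/\|M\|}|R^{1/2}Ke^{Mt}D_0^{1/2}|^2dt\ge\frac{\theta\nu^2|K|^2}{4\|M\|}\ge c|K|,
\]
where $c=\theta\nu^2/\big(4(\delta^{-1}+\|A\|+\|B\|)\big)$.

For large $\alpha$ we have $J(0,\alpha)\le C/\alpha<c\delta\alpha$, so the minimizer of $J$ on $\mathcal C_\alpha$ is a global minimizer. By strict convexity, it is the only stationary point in $\mathcal C_\alpha$. By Lemma~\ref{lem:key}, for large $\alpha$ there is no stationary point outside $\mathcal C_\alpha$.
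\end{proof}

\section{The radial derivative}\label{app:explicit}

In this appendix the problem is normalized, $0\in\cS$, and $\alpha>50\omega$. For $K\in\cF_\alpha$ write $\ell=\|L\|$ and $J=J(K,\alpha)$.

\begin{lemma}\label{lem:ell}
Every $K\in\cF_\alpha$ satisfies $\ell\le1.05\,(1/\alpha+J/\alpha^2)$.
\end{lemma}

\begin{proof}
Let $v$ be a unit vector with $Lv=\ell v$. Since $|KL^{1/2}|^2\le J$, we have $v^\top BKLv\le\sqrt{J\ell}$. Multiplying \eqref{eq:L} by $v^\top$ and $v$ gives
\[
2(\alpha-a)\ell\le1+2\sqrt{J\ell}\le1+(\alpha-a)\ell+\frac J{\alpha-a}.
\]
Thus $\ell\le1/(\alpha-a)+J/(\alpha-a)^2$. The claim follows from $\alpha-a\ge0.98\alpha$.
\end{proof}

\begin{lemma}\label{lem:radial}
If $K\in\cF_\alpha$, $|K|\ge\alpha/10$ and $a^2\ell\le\alpha/2$, then $g(K,\alpha)>1/50$.
\end{lemma}

\begin{proof}
Taking the inner product of \eqref{eq:L} with $P$ gives $2\tr(PML)=-J$. Using \eqref{eq:grad} and $BK=M+\alpha I-A$, we obtain
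\begin{align}
\langle\nabla J,K\rangle&=2\tr(K^\top KL)+2\tr(PBKL)\nonumber\\
&=J-2\tr(QL)+2\alpha\tr(PL)-2\tr(PAL).\label{eq:radial}
\end{align}
Since $|P^{1/2}|^2=J$, Young's inequality gives
\[
2\tr(PAL)=2\langle P^{1/2}AL^{1/2},P^{1/2}L^{1/2}\rangle\le\frac{a^2\ell J}{2\alpha}+2\alpha\tr(PL)\le\frac J4+2\alpha\tr(PL).
\]
By \eqref{eq:growth}, $1/\alpha\le230J/\alpha^2$. Lemma~\ref{lem:ell} then gives $\ell\le250J/\alpha^2$, so
\[
2\tr(QL)\le2\omega^2\ell\le J/5 .
\]
Substituting both bounds in \eqref{eq:radial} and using \eqref{eq:growth},
\[
\langle\nabla J,K\rangle\ge0.55\,J\ge0.55\,|K|/23>|K|/50 .
\]
Because $0\in\cS$, every $N\in\mathcal N(K)$ satisfies $\langle N,K\rangle\ge0$. Hence $g\,|K|\ge\langle\nabla J,K\rangle$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Corollary~\ref{cor:local} gives the unique global minimizer and inequality \eqref{eq:GD} on $\cS\cap\cB_\alpha$. Lemma~\ref{lem:basic}(b) at $K=0$ gives the bound on $J^*$. If $K\in\cF_\alpha\setminus\cB_\alpha$ and $a^2J\le\alpha^3/3$, then Lemma~\ref{lem:ell} gives
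\[
a^2\ell\le1.05\left(\frac1{2500}+\frac13\right)\alpha<\frac\alpha2 .
\]
So \eqref{eq:GD} holds at $K$ by Lemma~\ref{lem:radial}. Finally, a stationary point that satisfies \eqref{eq:GD} is a global minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:actuated}]
Put $W=(BB^\top)^{-1}$ and $\kappa=|B^+|$. Then $B^+=B^\top W$ and $\kappa^2=\tr W$. Since $\|B\|\le1$, we have $W\succeq I$. Hence $\kappa\ge1$ and $\tr(WL)\ge\ell$.

Taking the inner product of \eqref{eq:L} with $W$ gives $2\tr(WML)=-\kappa^2$. Since $BB^+=I$,
\begin{align*}
\langle\nabla J,B^+\rangle&=2\tr(WBKL)+2\tr(PL)\\
&=-\kappa^2+2\alpha\tr(WL)-2\tr(WAL)+2\tr(PL).
\end{align*}
The last term is nonnegative. By the Cauchy--Schwarz inequality,
\[
\tr(WAL)\le|W^{1/2}AL^{1/2}|\,|W^{1/2}L^{1/2}|\le\kappa a\sqrt{\ell\,\tr(WL)}\le\kappa a\tr(WL).
\]
As $\alpha>2a\kappa$, every feasible gain satisfies
\[
\kappa\,g\ge\langle\nabla J,B^+\rangle\ge\alpha\ell-\kappa^2 ,
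\]
where the first inequality holds because $\cS$ is a subspace containing $B^+$.

Suppose that some $K\in\cF_\alpha\setminus\cB_\alpha$ has $g\le1/50$. Then $\alpha\ell\le\kappa^2+\kappa/50\le2\kappa^2$, so $a^2\ell\le2a^2\kappa^2/\alpha\le\alpha/2$. Lemma~\ref{lem:radial} gives $g>1/50$, a contradiction. Thus \eqref{eq:GD} holds outside $\cB_\alpha$, and Corollary~\ref{cor:local} completes the proof.
\end{proof}

\end{document}
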